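# Ground state energy and number of clusters for spin glass models on random lattices close to the frustration threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-spin glass model on a random lattice (random $p$-XORSAT) is studied at zero temperature for every fixed $p\ge3$. The number $c$ of couplings per spin is taken in a sufficiently small interval around the threshold $c_s$ where frustration sets in. This interval depends on $p$ but not on the size of the system, and its width is not computed. On it, the ground state energy and the exponential number of clusters at each low enough energy above the ground state are proved to equal their one step replica symmetry breaking (1RSB) values. In particular, for $p=3$ the minimal number of frustrated couplings per spin behaves as $0.477\ldots(c-c_s)/|\ln(c-c_s)|$ when $c\downarrow c_s$. The proof counts the locally optimal patterns of frustrated couplings in the decimated Hamiltonian, and shows that planting such a pattern produces almost uniform couplings.

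---

Replica symmetry breaking theory [1] predicts both the ground state (GS) energy of diluted spin glasses and the number of their low-lying clusters. For the $p$-spin model, Cocco, Dubois, Mandler and Monasson [2] and Mézard, Ricci-Tersenghi and Zecchina [3] confirmed the predictions in the unfrustrated phase by decimation; complete proofs are in [4–6]. The frustrated phase was left open in [2]. For even $p$, interpolation gives one-sided bounds there [7], and the free energy was recently expressed as an infimum over arbitrarily many steps of symmetry breaking [8]. That formula does not say whether one step suffices. Exact 1RSB optima are known in some other models when the degree is large [9]. For random $k$-SAT, Achlioptas and Vorobyev [10] showed that one step locates the threshold for every $k\ge3$, but they do not prove that it gives the energy above the threshold.

In this Letter we prove that one step gives the exact GS energy on an interval of frustrated densities, for every $p\ge3$, odd or even. We also extend the cluster count of [2] from zero energy to positive energies, for densities on both sides of the threshold and close to it. The part played in [2] by the unfrustrated "seeds" is taken by locally optimal patterns of frustration.

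The model has $N$ spins $S_v=(-1)^{x_v}$ and $M=\lfloor cN\rfloor$ plaquettes, which are independent uniform $p$-subsets of the spins. Its Hamiltonian is
$$H=-\sum_a(-1)^{J_a}\prod_{v\in a}S_v=-M+2\mathcal E(x),\qquad \mathcal E(x)=|J+Ax| .$$
Here the $J_a$ are independent fair bits, $A$ is the incidence matrix over $\mathbb F_2$, and $|\cdot|$ is the Hamming weight. We write w.h.p. for "with probability tending to one".

Decimation repeatedly removes a spin lying in at most one plaquette, together with that plaquette. What remains is the *core*. Every configuration of the core extends to the whole lattice without frustrating a removed plaquette. The core is extensive above a density $c_d$, and we use the following known description of it for $c>c_d$ [2,5,6,11]. Let $b$ be the largest root of $b=1-e^{-pcb^{p-1}}$ and put $\gamma=pcb^{p-1}$. Let $D$ and $D'$ be Poisson$(\gamma)$ variables conditioned to be at least $2$ and at least $1$ respectively, so that $D'+1$ is the size-biased version of $D$.

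W.h.p. the core has $\nu N+o(N)$ spins, with $\nu=b-\gamma e^{-\gamma}$, and $cb^pN+o(N)$ plaquettes. Its degree distribution tends to that of $D$, with bounded second moment, and its mean degree tends to $\bar d=\mathbf ED=pcb^p/\nu$. Given its degrees, the core is a configuration model conditioned on an event of probability bounded away from zero. The threshold $c_s>c_d$ is the zero of
$$s_0=\nu-cb^p,\qquad\text{which satisfies}\quad ds_0/dc=-b^p .$$
For $c_d<c<c_s$ the unfrustrated GS form $2^{Ns_0+o(N)}$ clusters [2,3].

We next recall the 1RSB prediction [3,12]. Let $y$ be Parisi's parameter, $z=e^{-y}$ and $\kappa=(1-z)/2$. Consider $d$ independent warnings, the $i$-th being $+1$ or $-1$ with probability $\eta_i/2$ each, and $0$ otherwise. If $n_\pm$ count the warnings of each sign and $\langle\cdot\rangle$ averages over them, set
$$Q(\eta_1,\dots,\eta_d)=\langle z^{\min(n_+,n_-)}\rangle,\qquad F(\eta_1,\dots,\eta_d)=\frac{\langle z^{\min(n_+,n_-)}\mathbf 1_{n_+\ne n_-}\rangle}{Q(\eta_1,\dots,\eta_d)} .$$
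Given a law $\mu$ on $[0,1]$, the letters $\pi_i$ denote independent samples of $\mu$, and the letters $\eta_i$ independent products of $p-1$ such samples. Let $\mathcal T\mu$ be the law of $F(\eta_1,\dots,\eta_{D'})$. With $\mu=\lim_R\mathcal T^R\delta_1$, define
$$\phi(y)=\nu\,\mathbf E\ln Q(\eta_1,\dots,\eta_D)-(p-1)cb^p\,\mathbf E\ln(1-\kappa\pi_1\cdots\pi_p). \tag{1}$$
These are the usual cavity equations for the survey law $(1-b)\delta_0+b\mu$, with the atom at zero taken out. The predicted energy and complexity are
$$e(c)=\sup_{y\ge y_0}\frac{-\phi(y)}{y},\qquad \Sigma(u)=\inf_{y\ge y_0}\,[\phi(y)+yu], \tag{2}$$
where $y_0$ is a large constant. The *overlap* $q$ of two configurations is the average of $S_vS'_v$ over the core.

**Theorem.** *Fix $p\ge3$ and $0<\zeta<1/10$. There are positive constants $\varepsilon,u_0,y_0$ such that the following holds for every fixed $c$ with $|c-c_s|<\varepsilon$. The limit defining $\mu$ exists for $y\ge y_0$, one has $0\le e(c)<u_0$, and:*

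*(a) $\min_x\mathcal E(x)/N\to e(c)$ in probability.*

*(b) W.h.p. any two configurations with $\mathcal E\le u_0N$ have $|q|\le\zeta$ or $|q|\ge1-\zeta$. The second relation is therefore an equivalence, whose classes we call clusters. For each $u\in(e(c),u_0)$, the number of clusters containing a configuration with $\mathcal E\le uN$ is w.h.p. $\exp[N\Sigma(u)+o(N)]$.*

*(c) With $\Lambda=cb^p-\gamma^2e^{-\gamma}/2>0$,*
$$\Sigma(u)=s_0\ln2+u\left(1+\ln\frac\Lambda u\right)+O(u^2),\qquad e(c)\sim\frac{b^p\ln2\;(c-c_s)}{|\ln(c-c_s)|}\quad(c\downarrow c_s).$$

For even $p$, a cluster includes its mirror image. For $p=3$ one has $c_s\simeq0.918$, and at this density $b^3\ln2\simeq0.478$ and $\Lambda\simeq0.364$. The constant term of $\Sigma$ is the cluster entropy of [2]. The large $y$ expansion behind (c) was carried out within the cavity method in [3].

We now turn to the proof, which borrows several tools. The monotone structure of coset leaders is classical in coding theory [13], and the exchange argument of Lemma 3 is van den Berg's [14]. Comparing a planted model with the uniform one is the method of [15]. The closest use of it is [10], where a relative entropy $o(N)$ is likewise combined with concentration. We also use lattices with unmatched half-edges [16], the pinning lemma [17], and integration along the fraction of revealed couplings [18].

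Throughout, $c$ lies in a small compact neighbourhood of $c_s$, the constants $C$ depend only on $p$, and $z\le z_0=e^{-y_0}$ with $z_0$ small. We shall use
$$g:=(p-1)\,\mathbf P(D'=1)<1. \tag{3}$$
Indeed, $c=\gamma/[p(1-e^{-\gamma})^{p-1}]$ has logarithmic derivative $(1-g)/\gamma$ in $\gamma$, the quantity $g$ decreases with $\gamma$, and the largest root lies to the right of the minimum $c_d$.

We begin with the cavity equation, generalized to allow a fraction $t$ of spins to be held fixed. Let $\mathcal T_t\mu=t\delta_1+(1-t)\mathcal T\mu$ and
$$\mathcal B(t,z,\mu)=(1-t)\mathbf E\ln Q(\eta_1,\dots,\eta_D)+t\left[\ln2+\bar d\,\mathbf E\ln(1-\kappa\eta_1)\right]-\frac{(p-1)\bar d}p\,\mathbf E\ln(1-\kappa\pi_1\cdots\pi_p).$$

**Lemma 1.** *For $t\in[0,1]$ and $z\in[0,z_0]$, the laws $\mathcal T_t^R\delta_1$ converge to a fixed point $\mu_{t,z}$. The function $\mathcal B(t,z,\mu_{t,z})$ is $C^1$, and its derivatives may be taken at fixed $\mu$. Moreover $\phi=\nu\mathcal B(0,z,\mu_{0,z})$ satisfies*
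$$\phi|_{z=0}=s_0\ln2,\qquad d\phi/dz=\Lambda+O(z),\qquad\Lambda>0. \tag{4}$$

*Proof.* Since $Q\ge\langle\mathbf 1_{n_-=0}\rangle\ge2^{-d}$, the derivatives of $F$ and $\ln Q$ of order at most two, in the $\eta_i$ and $z$, are bounded by $C^d$. For $d=1$ we have $F=\eta_1$. For $d\ge2$, we have $F=1$ whenever $z=0$ and some $\eta_i=1$. Hence, for $d\ge2$,
$$|\partial F/\partial\eta_1|\le C^d(z+1-\eta_2),\qquad 1-F\le C^d\left[z+(1-\eta_1)(1-\eta_2)\right].$$
By the second bound, $\mathcal T_t$ changes $\Delta=\mathbf E(1-\pi_1)$ into at most $g\Delta+C(z+\Delta^2)$. By (3), the set $\{\Delta\le C_1z'\}$ is thus invariant for a suitable $C_1$ and all $z\le z'\le z_0$.

On this set, replace the arguments of $F$ one at a time and use their independence. The first bound shows that $\mathcal T_t$ contracts the Wasserstein distance $W_1$ by a factor $g+Cz_0<1$. The iteration therefore converges. Since $\mathcal T_t$ is Lipschitz in $(t,z)$, so is $\mu_{t,z}$.

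Replacing samples one at a time, twice over, gives
$$\mathcal B(t,z,\mu')-\mathcal B(t,z,\mu)=(p-1)\bar d\int G\,d(\mu'-\mu)+O(W_1(\mu,\mu')^2).$$
Here, with $\eta_0=\pi\pi_2\cdots\pi_{p-1}$,
$$G(\pi)=(1-t)\mathbf E\ln Q(\eta_0,\eta_1,\dots,\eta_{D'})+t\,\mathbf E\ln(1-\kappa\eta_0)-\mathbf E\ln(1-\kappa\eta_0\pi_p).$$
An extra warning raises $\min(n_+,n_-)$ exactly when it opposes a strict majority, so
$$Q(\eta_0,\eta_1,\dots,\eta_d)=Q(\eta_1,\dots,\eta_d)\,[1-\kappa\eta_0F(\eta_1,\dots,\eta_d)].$$
Thus $G$ is constant when $\mu$ is a fixed point. This proves the claim on derivatives, and shows that they are Lipschitz.

At $z=0$ we have $\mu=\delta_1$ and $Q=2^{1-d}$. The derivative $\partial_z\ln Q$ equals $d$ for $d\ge3$ and $1$ for $d=2$. Substituting in (1) gives the first two parts of (4). Finally $\gamma^2e^{-\gamma}=pcb^pg/(p-1)<2cb^p$. ∎

It is convenient to replace the core by a lattice $\Gamma$ with a few loose ends. Put $n_0=\lfloor\nu N\rfloor$ and $m_0=\lfloor(1-n_0^{-1/4})n_0\bar d/p\rfloor$. Draw $n-n_0$ and $m-m_0$ independently and uniformly from $\{0,\dots,\lfloor\sqrt{n_0}\rfloor\}$. Give $n$ spins independent numbers of half-edges distributed as $D$. Condition on the event, of probability $1-o(1)$, that these degrees are at most $\ln n$ and that each degree frequency is within $n^{-1/3}$ of its mean. Then inject the $pm$ slots of $m$ plaquettes uniformly into the half-edges. The $(\bar d+o(1))n^{3/4}$ unused half-edges are the *cavities*. Each plaquette also carries an independent uniform label $\xi_a\in[0,1]$, regarded as part of $\Gamma$. From now on $A$ is the incidence matrix of $\Gamma$, with multiplicities taken modulo $2$.

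Adding one half-edge and one slot to a uniform matching takes a single switch. So $\Gamma$ can be coupled with the configuration model of the core in such a way that they differ in $o(N)$ spins, half-edges and plaquettes.

Put $r=\lfloor\ln\ln N\rfloor$, and call two spins adjacent if they share a plaquette. Every ball of radius $3r$ has $n^{o(1)}$ spins. The balls of this radius around a fixed number of uniformly chosen spins, or cavities, are w.h.p. disjoint, free of other cavities, and coupled with independent Galton–Watson trees. In these trees the root has $D$ plaquettes, or $D'$ in the case of a cavity, and every other spin has $D'$ plaquettes below it.

For a set $X$ of spins, let $\mathcal N(X)$, $\partial X$ and $\partial_1X\subset\partial X$ be the sets of plaquettes having respectively at least one slot, an odd number of slots, and exactly one slot in $X$.

**Lemma 2.** *There are $\lambda\in(0,1/2)$, $\theta>1$ and $\delta_1>0$, depending only on $p$, such that for large $N$ and each spin $v$,*
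$$\mathbf E\sum_{X\ni v\ \mathrm{connected},\ |X|\le\delta_1n}\lambda^{|\partial_1X|}\,\theta^{|\mathcal N(X)|}\le1. \tag{5}$$
*The same holds at the root of either tree, the sum running over all finite connected $X$.*

*Proof.* Condition on the degrees. Any $\delta_1n$ spins carry at most $\delta'n$ half-edges, with $\delta'=O(\sqrt{\delta_1})$. Explore $X$ from $v$, calling the unexplored half-edges of its known spins *open*. At each step reveal the plaquette of one open half-edge, and then its $p-1$ other slots in turn. Each of these slots leads to

- (i) an open half-edge;
- (ii) a new spin declared to be in $X$, whose other half-edges become open; or
- (iii) a spin declared, now or earlier, to be outside $X$.

We sum over the declarations, discarding those with $|X|>\delta_1n$. Give each explored plaquette its weight in (5), and give each open half-edge a weight $w\in(0,1)$. For one slot, the conditional expected factor is at most $1$ in case (iii). In cases (i) and (ii) together it is at most $\mathbf Ew^{D'}+O(\delta'/w)$. The factor $\lambda$ appears when all $p-1$ slots are of type (iii). The initial half-edge is a cavity with conditional probability $o(1)$. Hence a step does not increase the expected total weight, provided that
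$$\theta\left[\lambda+\left(1+\mathbf Ew^{D'}+O(\delta'/w)\right)^{p-1}-1\right]+o(1)\le w .$$
Now $(1+\mathbf Ew^{D'})^{p-1}-1=gw+O(w^2)$. By (3) we can choose $\theta$ close to $1$, then $w$ small, then $\lambda$ and $\delta_1$ small. The initial weight is at most $1$, which proves (5). On the trees, case (i) does not occur and the same argument applies. ∎

We write $W(v)$ for the part of the sum in (5) coming from sets within distance $2r$ of $v$. We take $z_0$ so small that
$$2z_0^{1/3}\le\lambda,\qquad 1+2z_0\lambda^{-4}\le\theta^{1/2}.$$

A *pattern* $f\in\{0,1\}^m$ is a set of frustrated plaquettes. Flipping the spins of $X$ changes $f$ into $f+\partial X$. To break ties in the energy, we assign to this flip the cost
$$\mathrm{cost}_f(X)=\sum_{a\in\partial X}(-1)^{f_a}\,(1,\xi_a)\in\mathbb Z\times\mathbb R,$$
ordered lexicographically. Almost surely the cost vanishes only if $\partial X=\emptyset$.

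Spins carrying a cavity are *locked*. A *move* is a connected set of at most $r$ unlocked spins, and it *improves* $f$ if its cost is negative. A pattern is *stable* if no move improves it. Define
$$Z=\sum_{f\ \mathrm{stable}}z^{|f|},\qquad P(f)=z^{|f|}/Z\quad(f\text{ stable}).$$
Subsets of stable patterns are stable. Given the other coordinates, $f_a=1$ therefore has probability at most $z$, and so **$P$ is stochastically dominated by independent Bernoulli$(z)$ variables**. All this remains true if further spins are locked.

For an unlocked spin $v$, let $\rho_v$ be $Z$ divided by its value when $v$ is locked. Equivalently, $\rho_v$ is the probability, under the measure with $v$ locked, that no move containing $v$ improves $f$. Let $\rho_{v,R}$ be the same ratio when all spins outside the ball $B_R(v)$ are locked as well.

**Lemma 3.** *Whatever further spins are locked, for $R\le r$,*
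$$|\rho_v-\rho_{v,R}|\le\theta^{-R/2}W(v). \tag{6}$$
*If $|B_R(v)|\le r$ and $B_{R+1}(v)$ is a tree, then*
$$\rho_{v,R}=\frac{Q(\eta_1,\dots,\eta_d)}{2\prod_{i\le d}(1-\kappa\eta_i)}\ \ge\ \frac12 . \tag{7}$$
*Here the $\eta_i$ belong to the $d$ plaquettes of $v$ and are computed towards $v$ as follows: $\pi=1$ at a locked spin, $\pi=F$ at an unlocked spin, and $\eta=\prod\pi$ at a plaquette.*

*Proof.* Draw $f$ and $f'$ independently from the two measures with $v$ locked. Their union $U$ is dominated by Bernoulli$(2z)$ variables. Call a move *active* if $|\partial X\cap U|\ge|\partial X|/2$. Only active moves can improve a subset of $U$. Link two active moves when their boundaries meet, and let $\mathcal C$ consist of those linked by a chain to an active move containing $v$.

Suppose all moves of $\mathcal C$ lie in $B_R(v)$, and exchange $f$ with $f'$ on $\bigcup_{X\in\mathcal C}\partial X$. The boundary of each active move is contained in this set or disjoint from it. So the exchange preserves $U$, the weight of the pair, and both stability conditions. It also interchanges the two events defining $\rho_v$ and $\rho_{v,R}$. Hence $|\rho_v-\rho_{v,R}|$ is at most the probability that some move of $\mathcal C$ leaves $B_R(v)$.

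In that case, take a shortest sequence of active moves $X_1\ni v,X_2,\dots,X_j\not\subset B_R(v)$ in which consecutive sets $\mathcal N(X_i)$ meet. By minimality, each plaquette lies in at most two of these sets. The union $X=\bigcup X_i$ is connected, lies in $B_{2r}(v)$, and satisfies
$$|\mathcal N(X)|\ge R,\qquad|\partial_1X|\le\sum_i|\partial X_i|\le4\,|\mathcal N(X)\cap U| .$$
For a given $X$, Markov's inequality bounds the probability of the last event by
$$\lambda^{|\partial_1X|}(1+2z\lambda^{-4})^{|\mathcal N(X)|}\le\lambda^{|\partial_1X|}\theta^{|\mathcal N(X)|/2}.$$
Summing over $X$ gives (6).

For (7), let $B$ be the set of unlocked spins in the ball. All its connected subsets are moves, and costs add over connected components. So the stable patterns are exactly the cheapest representatives of the cosets of the space spanned by the columns of $B$. These columns are independent, since in any subset of $B$ a spin farthest from $v$ has a plaquette below it that meets no other spin of the subset. Therefore
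$$Z=2^{m-|B|}\,\mathbf E_J\,z^{\min|J+Ax|},$$
the minimum being over $x$ supported in $B$. Unlocking $v$ halves the prefactor and cannot raise the minimum, so $\rho_{v,R}\ge1/2$.

The minimum is found by dynamic programming. In the subtree below a spin, weight the couplings by $z^{\text{minimal energy}}$, and let $\pi$ be the probability that the spin strictly prefers one value. A locked spin always does. If all $p-1$ children of a plaquette have a preference, the plaquette penalizes one value of its parent by exactly one unit, and this value is uniform because of $J_a$. Otherwise the plaquette is indifferent. Joining the branches at a spin adds $\min(n_+,n_-)$ to the sum of their minimal energies if the spin is unlocked, and $n_-$ if it is locked. This gives the stated recursion. It also gives (7), since $\langle z^{n_-}\rangle=\prod_i(1-\kappa\eta_i)$. ∎

The cavity formula can now be identified with the count of stable patterns.

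**Proposition 4.** *For $y\ge y_0$, $N^{-1}\ln(2^{n-m}Z)\to\phi(y)$ in probability. For $y>y_0$ and $f\sim P$, $|f|/N\to u(y):=-\phi'(y)$ in probability.*

*Proof.* Lock each spin independently with probability $t$. At $t=1$ all patterns are stable. Differentiating in $t$ gives
$$\ln Z=m\ln(1+z)+\int_0^1\sum_v\mathbf E_t\ln\rho_v\,dt ,$$
where $v$ runs over the spins without a cavity and $\mathbf E_t$ averages over the locks on the other spins.

A move improves a Bernoulli$(z)$ pattern with probability at most $(2\sqrt z)^{|\partial X|}$, and never if $\partial X=\emptyset$. By domination and Harris' inequality, for every $K$,
$$0\le-\ln\rho_v\le2\sum_{\text{moves }X\ni v}\lambda^{|\partial_1X|}\le2\,\#\{X\ni v\text{ connected}:|\mathcal N(X)|\le K\}+2\theta^{-K}W(v).$$
For a uniform $v$, the first term has bounded second moment, because balls of fixed radius have bounded moments. By (5), $\ln\rho_v$ is thus uniformly integrable.

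By Lemma 3 we may then replace $\ln\rho_v$ by the logarithm of the expression in (7), with an $L^1$ error that vanishes as $N\to\infty$ and then $R\to\infty$. That expression is a bounded local function, so its average over $v$ obeys the law of large numbers. By Lemma 1, the limit of $n^{-1}\sum_v\mathbf E_t\ln\rho_v$ is $-\frac d{dt}\mathcal B(t,z,\mu_{t,z})$. Since $\mathcal B(1,z,\delta_1)=\ln2+(\bar d/p)\ln[(1+z)/2]$, the first claim follows.

The second claim follows from Chernoff's bound and the differentiability of $\phi$. Being a limit of convex functions, $\phi$ is also convex in $y$. ∎

We next need the possible distances between low energy configurations. We use the second moment estimate behind the threshold theorem, due to Dubois and Mandler [4] for $p=3$ and to Pittel and Sorkin [5, Remark 5 and Corollary 11] for $p\ge4$. *Throw the $pm$ slots independently onto $n$ spins, conditioned on each spin receiving at least two. If $m/n\to c'\in(2/p,1)$, then*
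$$\mathbf E\,|\ker A|\le2^{\,n-m+o(n)}. \tag{8}$$
Let $q(x)$ be the average of $(-1)^{x_v}$, and $\tilde q(x)$ the same average weighted by the degrees. The overlap of $x$ and $x'$ is $q(x+x')$.

**Lemma 5.** *For each $\zeta>0$ there is $\delta>0$ such that, if $|c-c_s|\le\delta$, the following holds w.h.p. both in the core and in $\Gamma$. Every $x$ with $|Ax|\le\delta n$ has $|q(x)|\ge1-\zeta$ or $\max(|q(x)|,|\tilde q(x)|)\le\zeta$.*

*Proof.* By the coupling, it suffices to treat the configuration model. Let $\omega$ be the empirical law of the pair $(d,x)$ formed by the degree and the value of a spin. Write $\omega_1$ for its degree marginal, $d_\omega$ for its mean degree, and $\alpha=\mathbf E_\omega[dx]/d_\omega$. The slots receiving the value $1$ form a uniform subset of density $\alpha$. By Stirling's formula, the expected number of $x$ of type $\omega$ with $|Ax|\le\delta n$ has exponential rate
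$$\Psi(\omega,\delta)=H_\omega(x\,|\,d)-d_\omega h(\alpha)+\frac{d_\omega}p\,H_*(\alpha,p\delta/d_\omega).$$
Here $H_\omega(x\,|\,d)$ is the conditional entropy and $h$ the binary entropy. The quantity $H_*(\alpha,\delta')$ is the largest entropy of a law on $\{0,1\}^p$ with mean weight $p\alpha$ and mass at most $\delta'$ on odd words, or $-\infty$ if there is no such law.

There are $e^{o(n)}$ types, the degrees are uniformly integrable, and $\Psi$ is upper semicontinuous. By compactness and Markov's inequality, it is enough to prove the following at $c=c_s$, where $\bar d=p$: *if $\omega_1$ is the law of $D$ and $\Psi(\omega,0)\ge0$, then $x$ is constant or is a fair bit independent of $d$.*

In the model of (8), the degrees are independent copies of $D$ conditioned on their sum. A finitely supported degree histogram $\omega_1$ of mean $pc'$ thus has probability at least $\exp[-n\,\mathrm{KL}(\omega_1\|D)-o(n)]$. So (8) gives
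$$\Psi(\omega,0)-\mathrm{KL}(\omega_1\|D)\le(1-c')\ln2$$
for rational, finitely supported $\omega$ with $d_\omega=pc'\in(2,p)$. A law with $d_\omega=p$ is approximated by such laws through truncation and mixing with a small mass at $(2,0)$, which lowers both $d_\omega$ and $\alpha$. Since $H_*(\cdot,0)$ is continuous on the interval where it is finite,
$$\Psi(\omega,0)-\mathrm{KL}(\omega_1\|D)\le0\qquad\text{whenever }d_\omega=p. \tag{9}$$

For fixed $d_\omega$ and $\alpha$, the left side of (9) is a constant minus $\mathrm{KL}(\omega\,\|\,D\otimes\mathrm{Bernoulli}(1/2))$. A law with $\omega_1=D$ and $\Psi(\omega,0)\ge0$ therefore minimizes this relative entropy for its values of $\mathbf E[d]$ and $\mathbf E[dx]$. If $\alpha\in\{0,1\}$, then $x$ is constant. Otherwise $D\otimes\mathrm{Bernoulli}(\alpha)$ is a competitor of full support, so the minimizer has full support too. Lagrange's conditions then give
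$$\omega(d,x)=\mathbf P(D=d)\,e^{t_0+t_1d+t_2dx}.$$
Its marginal is $D$ only if $\ln(1+e^{t_2d})$ is affine in $d$. This forces $t_2=0$, and $x$ is an independent fair bit. ∎

We can now fix the constants. Let $C_*$ bound $\mathbf E[D'3^{(p-1)D'}]$ near $c_s$. Decreasing $\zeta$ only strengthens the theorem, so assume $\zeta\le\delta_1$ and $2\sqrt\zeta\le1/(4C_*)$. Take $\delta$ from Lemma 5. Choose $z_0$ so small that, in addition to the previous requirements, $d\phi/dz\ge\Lambda/2$ on $[0,z_0]$ and
$$z_0+4(p+2)z_0^{1/3}/\lambda\le\frac1{4C_*},\qquad u_0:=\frac{z_0}4\min_c\Lambda\le\frac\delta3\min_c\nu . \tag{10}$$
Then Lemma 5 applies to the sum of any two configurations with $\mathcal E\le u_0N$, which proves the first statement of (b). Every $u\in(0,u_0]$ equals $u(y)$ for some $y>y_0$, and by convexity $\Sigma(u)=\phi(y)+yu$ for this $y$. Finally $\phi\ge s_0\ln2$ gives $0\le e(c)\le|s_0|\ln2/y_0$. We choose $\varepsilon\le\delta$ so that this bound is less than $u_0$.

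To construct low energy configurations, we plant them. Fix $y>y_0$ with $u(y)\in(e(c),u_0)$. Then
$$\Sigma_y:=\phi(y)+yu(y)\ge y\,[u(y)-e(c)]>0 .$$
Given $\Gamma$, draw $x$ uniformly, draw $f\sim P$ independently, and set $J=Ax+f$. We first show that $x$ cannot be located from the couplings.

**Lemma 6.** *Let $\Sigma'<\Sigma_y$. For any list of at most $e^{N\Sigma'}$ configurations computed from $(\Gamma,J)$ and independent randomness, w.h.p. no member of the list is within Hamming distance $\delta_1n/2$ of $x$.*

*Proof.* For stable $f$, let $V(f)$ be the sum of $z^{|f+Ax'|-|f|}$ over those $x'$ with $|x'|\le\delta_1n$ for which $f+Ax'$ is stable. A connected component $X$ of such an $x'$ has opposite costs at $f$ and at $f+Ax'$. It must therefore be *exceptional*, meaning that $|X|>r$, or $X$ contains a locked spin, or $\partial X=\emptyset$. Hence
$$V(f)\le\prod_X\left(1+z^{|\partial X|-2|\partial X\cap f|}\right),$$
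the product running over the exceptional connected sets of size at most $\delta_1n$. Using $\ln(1+s)\le\sqrt s$ and domination,
$$\mathbf E\ln V\le\mathbf E\sum_X(2\sqrt z)^{|\partial X|}\le\mathbf E\sum_X\lambda^{|\partial_1X|}.$$
By (5), the sets with $|\mathcal N(X)|>K$ contribute $O(N\theta^{-K})$. For large $N$, each other exceptional set contains a cavity or a short cycle, and the expected number of these is $o(N)$. Thus $\mathbf E\ln V=o(N)$, while $V\ge1$.

By Proposition 4, $f$ then belongs w.h.p. to a set $\mathcal G(\Gamma)$ of stable patterns on which
$$P(f)V(f)\le2^{n-m}e^{-N\Sigma_y+o(N)}.$$
Fix $\Gamma$, a value of $J$, and a ball of radius $\delta_1n/2$. The probability that this $J$ occurs with $x$ in the ball and $f\in\mathcal G$ is at most $2^{-n}P(f_0)V(f_0)$, where $f_0$ is any one of the patterns concerned. Summing over the $2^m$ values of $J$ and over the list gives $e^{-N(\Sigma_y-\Sigma')+o(N)}$. ∎

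The main step shows that planting is almost invisible. Lemmas 5 and 6 make the bias of the spins, given the couplings, small. Because $p\ge3$, that bias is also bounded by a constant times its square, so it must vanish.

**Proposition 7.** *The relative entropy of the planted law of $J$ given $\Gamma$, with respect to the uniform law, has expectation $o(N)$.*

*Proof.* Let $T$ contain each plaquette independently with probability $t$. Differentiating the entropy of $J_T$ in $t$, we find that the relative entropy for a given $\Gamma$ is
$$\int_0^1\sum_a\left[\ln2-H(J_a\,|\,T,J_{T\setminus a})\right]dt. \tag{11}$$
For a bounded variable $S$ and an observation $\mathcal O$, write $\mathrm{Bias}(S|\mathcal O)=\mathbf E\,|\mathbf E[S|\mathcal O]|$. It increases when $\mathcal O$ is enlarged. The bracket in (11) is at most the corresponding bias of $(-1)^{J_a}$. By dominated convergence, it suffices to show that this bias tends to zero for each fixed $t$, on average over $\Gamma$ and a uniform plaquette $a$.

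*States of cavities.* For a cavity $h$, a *piece* is a connected set containing the spin of $h$ and no other locked spin. For $j\le r$, let $\tau_h(j)$ be the least cost of a piece with at most $j$ spins, replaced by $\infty$ if its first coordinate is at least $2$. Call $\tau_h=(\tau_h(j))_{j\le r}$ *ordinary* if it takes the same value as for $f=0$. Let $S_h$ be the planted value of the spin of $h$, and $Y_h=(S_h,\tau_h)$. Given $\Gamma$, the variable $Y_h$ takes at most $\exp(n^{o(1)})$ values.

Choose $\ell$ uniformly in $\{0,\dots,\lfloor N^{1/10}\rfloor\}$, and disclose $Y$ at $\ell$ independent uniform cavities. Let $\mathcal O$ consist of these data together with $\Gamma$, $T$ and $J_T$. We claim that for fixed $K$ and independent uniform cavities $h_1,\dots,h_K$,
$$\mathbf E\,\Big\|\,\mathrm{Law}(Y_{h_1},\dots,Y_{h_K}|\mathcal O)-\bigotimes_i\mathrm{Law}(Y_{h_i}|\mathcal O)\Big\|_{TV}\to0. \tag{12}$$
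Indeed, let $H_\ell$ be the conditional entropy of $Y_{h_1}$ after $\ell$ disclosures. It decreases with $\ell$, and $H_0\le n^{o(1)}$. The mean relative entropy between the two laws in (12) is $\sum_{i<K}(H_\ell-H_{\ell+i})$. Its average over $\ell$ is at most $K^2H_0N^{-1/10}$, and Pinsker's inequality gives (12).

Define
$$\beta_h=\sum_\tau\big|\mathbf E[S_h\mathbf 1_{\tau_h=\tau}|\mathcal O]\big|,\qquad\chi_h=\mathbf P(\tau_h\text{ is not ordinary}\,|\,\mathcal O),$$
and let $\beta$ and $\chi$ be their averages over the cavities.

If $\tau_h$ is not ordinary, some piece with at most $r$ spins has $\partial X\cap f\ne\emptyset$ and $|\partial X|-2|\partial X\cap f|\le1$. This piece has $|\partial X\cap f|\ge|\partial X|/3>0$. The existence of such a piece is an increasing event. On the tree with Bernoulli$(z)$ patterns, Lemma 2 bounds its probability by
$$\mathbf E\sum_{X:\,\partial X\ne\emptyset}(2z^{1/3})^{|\partial X|}\le2z^{1/3}/\lambda .$$
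By Jensen's inequality, $\mathbf E\chi^K$ is at most the probability that $K$ uniform cavities are all not ordinary. By domination and the coupling with independent trees, this is at most $(2z^{1/3}/\lambda)^K+o(1)$. Since $K$ is arbitrary,
$$\chi\le4z^{1/3}/\lambda\quad\text{w.h.p.} \tag{13}$$

*Enlarging the lattice.* We form a lattice $\Gamma^+$ in one of two ways.

- (A) Add $K$ plaquettes, each attached to $p$ uniformly chosen cavities.
- (B) Draw $d\sim D'$. Add a spin $v$ with one cavity $h_0$ and $d$ plaquettes $a_1,\dots,a_d$. Attach each $a_i$ to $p-1$ uniformly chosen cavities $h_{ij}$.

New plaquettes receive fresh labels and join $T$ with probability $t$.

Up to relabelling and an error $o(1)$ in total variation, the result is a copy of $\Gamma$ with $K$ uniformly marked plaquettes in case (A), and with a uniformly marked cavity in case (B). To see this, reverse the operation. The spin of a uniform cavity has a size-biased degree. Deleting the marked objects leaves a uniform injection, in which the freed half-edges are uniform among the cavities. A bounded shift changes the law of $(n,m)$ by $o(1)$. The disclosed cavities can w.h.p. be taken equal in the two lattices and far from the added objects, so their states agree.

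Let $\mathbf P^0$ be the planted law on $\Gamma$, extended by a uniform value for the new spin and by independent Bernoulli$(z/(1+z))$ values $f_a$ on the new plaquettes. Given $\Gamma^+$, the planted law $\mathbf P^+$ is $\mathbf P^0$ conditioned on the event $\mathcal S$ that no move containing a newly unlocked spin improves $f$. Hence, given $\Gamma^+$, for any observation $\mathcal O'$,
$$\mathrm{Bias}^+(S|\mathcal O')=\mathrm{Bias}^0(S\mathbf 1_{\mathcal S}|\mathcal O')\,/\,\mathbf P^0(\mathcal S). \tag{14}$$
We need two facts about $\mathcal S$. Both hold w.h.p. when a fixed number $k$ of cavities is used.

First, $\mathbf P^0(\mathcal S)\ge3^{-k}$. Indeed, unlocking the $k$ spins one at a time writes $\mathbf P^0(\mathcal S)$ as a product of $k$ ratios $\rho$. Their neighbourhoods consist of the added objects joined to independent Galton–Watson trees, so their values of $W$ are tight by Lemma 2. By (6) and (7), with $R$ arbitrarily large, each ratio w.h.p. exceeds $1/3$.

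Second, given $\Gamma^+$, the event $\mathcal S$ is determined by the new $f_a$ and the states $\tau$ of the cavities used. In case (B), so is $\tau_{h_0}$. Indeed the neighbourhoods are trees. A new move, or a piece at $h_0$, is a union of pieces at the cavities used, together with $v$ in the latter case. Its cost is the sum of their costs and of the terms of the new plaquettes. Dropping one of these pieces changes the parity of a single new plaquette. It thus lowers the total cost whenever the piece has first coordinate at least $2$. Such pieces can be ignored, and the others can be optimized size by size.

In case (A), $\mathcal S$ is accordingly the intersection of events $\mathcal S_1,\dots,\mathcal S_K$, one for each new plaquette. The event $\mathcal S_i$ holds if its plaquette has $f_a=0$ and its $p$ states are ordinary, because it holds for $f=0$.

*The bias is small.* Use (A), and let $v_i$ be the spin at a uniformly chosen slot of the $i$-th new plaquette. We estimate $\mathrm{Bias}^+(\prod_iS_{v_i}|\mathcal O,\Gamma^+)$ from both sides.

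For the upper bound, reveal all couplings, and let $x'$ be an independent sample from the posterior law of $x$. The $v_i$ occupy uniform slots of a copy of $\Gamma$. By the Cauchy–Schwarz inequality, the squared bias is at most $\mathbf E\,\tilde q(x+x')^K+o(1)$. Both $x$ and $x'$ have $\mathcal E\le u_0N$ w.h.p. Moreover, running through all possible disclosed values gives a list of $e^{o(N)}$ configurations that contains $x'$ and its mirror image. Lemma 6 therefore excludes $|q(x+x')|\ge1-\zeta$, and Lemma 5 gives $|\tilde q(x+x')|\le\zeta$ w.h.p. The bias is thus at most $\zeta^{K/2}+o(1)$.

For the lower bound, use (14) with $\mathbf P^0(\mathcal S)\le1$, and factorize by (12). Consider a new plaquette attached to $h_1,\dots,h_p$, with $h_1$ the chosen slot. We have $|\mathbf E[S_{h_1}|\mathcal O]|\ge\beta_{h_1}-2\chi_{h_1}$, and its event $\mathcal S_i$ fails with conditional probability at most $z+\sum_j\chi_{h_j}$. Its factor therefore has modulus at least $\beta_{h_1}-2\chi_{h_1}-z-\sum_j\chi_{h_j}$. Averaging over the cavities and comparing the two bounds,
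$$\mathbf E\,[\beta-z-(p+2)\chi]_+^K\le\zeta^{K/2}+o(1).$$
Since $K$ is arbitrary, the bracket is at most $2\sqrt\zeta$ w.h.p. By (10) and (13),
$$\beta\le\frac1{2C_*}\quad\text{w.h.p.} \tag{15}$$

*The bias vanishes.* Use (B). Up to $o(1)$, $\mathbf E\beta$ is the bias of $S_v$ given the observation in $\Gamma^+$ and $\tau_{h_0}$. Fix $d$, and enlarge this observation to $\mathcal O'$, consisting of $\mathcal O$, $\Gamma^+$ and all the $\tau_{h_{ij}}$, $f_{a_i}$ and $J_{a_i}$. It determines $\tau_{h_0}$ and $\mathcal S$. By (14),
$$\mathrm{Bias}^+(S_v|\mathcal O')\le3^{(p-1)d}\,\mathrm{Bias}^0(S_v|\mathcal O')+o(1).$$
By (12), we may treat the $Y_{h_{ij}}$ as independent given $\mathcal O$. Given the states as well, the spins $S_{h_{ij}}$ then have means $m_{ij}$ with $\mathbf E[\,|m_{ij}|\,|\,\mathcal O]=\beta_{h_{ij}}$.

Under $\mathbf P^0$, the spin $S_v$ is uniform and is seen only through the $d$ products $S_v\prod_jS_{h_{ij}}$. Its bias is the total variation distance between the laws of these products for $S_v=1$ and for $S_v=-1$. This distance is at most $\sum_i\prod_j|m_{ij}|$. Averaging over states and cavities gives $\mathrm{Bias}^0(S_v|\mathcal O')\le d\,\mathbf E\beta^{p-1}+o(1)$.

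Now average over $d$; large values are harmless since biases are at most $1$. Using $p\ge3$ and (15),
$$\mathbf E\beta\le C_*\mathbf E\beta^{p-1}+o(1)\le\tfrac12\mathbf E\beta+o(1).$$
Hence $\mathbf E\beta\to0$.

Finally use (A) with a single plaquette $a$, and reveal $f_a$ and the $p$ states. The same computation gives
$$\mathrm{Bias}^+\big((-1)^{J_a}\,\big|\,\mathcal O,\Gamma^+\big)\le3^p\,\mathbf E\beta^p+o(1)\to0,$$
which is what (11) required. ∎

*Proof of the Theorem.* We work first on $\Gamma$, with uniform couplings.

In each cluster, take a configuration whose pattern $f=J+Ax$ minimizes $\sum_{a\in f}(1,\xi_a)$. This pattern is stable, because an improving move would not raise the energy and would stay in the cluster. For $u<u_0$, the number of clusters reaching $\mathcal E\le uN$ is thus at most the number of $x$ whose pattern is stable and has weight at most $uN$. For every $y\ge y_0$, the expectation of this number over $J$ is at most
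$$2^{n-m}Z\,e^{yuN}=\exp\left[N(\phi(y)+yu)+o(N)\right]\quad\text{w.h.p.},$$
by Proposition 4. Markov's inequality gives the upper bound $e^{N\Sigma(u)+o(N)}$. If $u<e(c)$, the exponent is negative for some $y$, so w.h.p. no configuration has $\mathcal E\le uN$.

Conversely, let $e(c)<u'<u''<u<u_0$. Plant with $u(y)=u'$, fix $0<\Sigma'<\Sigma(u')$, and put $L=\lceil e^{N\Sigma'}\rceil$. Let $\mathcal E_L(J)$ be the least energy level at or below which there are $L$ configurations with pairwise $|q|\le\zeta$.

Take a maximal family of configurations with $\mathcal E\le u''N$ and pairwise $|q|\le\zeta$. By Lemma 5, the planted $x$ is w.h.p. within distance $\zeta n/2$ of a member of this family or of its mirror image. By Lemma 6, the family then has at least $L$ members w.h.p. So $\mathcal E_L\le u''N$ w.h.p. under the planted law.

By Proposition 7 and the data processing inequality, for all $\Gamma$ outside a set of probability $o(1)$ this event has probability at least $e^{-o(N)}$ under uniform couplings. Changing one coupling changes $\mathcal E_L$ by at most one. The bounded differences inequality therefore gives $\mathcal E_L\le u''N+o(N)$ w.h.p. under uniform couplings. The $L$ configurations lie in distinct clusters. Letting $u'\uparrow u$ and $\Sigma'\uparrow\Sigma(u')$, and using the continuity of the concave function $\Sigma$, proves (a) and (b) for $\Gamma$.

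Passing from $\Gamma$ to the core changes all energies by $o(N)$ and all overlaps by $o(1)$. Lemma 5 holds in both lattices, so configurations in distinct clusters remain in distinct clusters. By the continuity of $\Sigma$, (a) and (b) hold for the core. Undoing the decimation gives them for the original lattice.

For (c), equation (4) gives $u=z\,d\phi/dz=\Lambda z+O(z^2)$. Hence $y=\ln(\Lambda/u)+O(u)$ and $\phi=s_0\ln2+u+O(u^2)$, uniformly in $c$, which is the expansion of $\Sigma$. For $c>c_s$ we have $s_0<0$, so (2) shows that $e(c)$ is positive and is a zero of $\Sigma$. Also $e(c)\to0$ as $c\downarrow c_s$. Therefore $e(c)\,|\ln e(c)|\sim-s_0\ln2\sim b^p\ln2\,(c-c_s)$, and inverting this relation completes the proof. ∎

The proof uses the closeness of $c$ to $c_s$ in two ways. It makes frustrated plaquettes rare, so that local rearrangements do not percolate, and it gives the gap of Lemma 5. The latter rests on compactness, which is why $\varepsilon$ is not explicit. For $p=3$, the non-rigorous stability analysis of [12] suggests that the 1RSB energy remains exact up to $c\simeq3.07$; we do not reach that range. The extension to positive temperature is also left open. There the state of a cavity becomes a continuous field, and the bound (13) would need a replacement.
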